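# Sharp Existence Conditions in Discontinuous Symmetric Vector Quasiequilibrium Problems with Many Players

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study symmetric vector quasiequilibrium problems with $n$ players, compact convex strategy sets, convex constraint values and cone-quasiconvex costs, which may be everywhere discontinuous. Near each non-solution every player is given one deviation, and the player who gains may change from point to point. For $n\ge3$ this alone is known not to imply solvability. If the strategy sets have dimension at most $\delta$, we show that either of two strengthenings suffices: more than a fraction $\delta/(\delta+1)$ of some coalition gains at each nearby point, or any $g>\ln n/\ln(1+1/\delta)$ nearby points have a common gaining player. Both thresholds are optimal as $n\to\infty$. In arbitrary dimension, we exempt players from Reny's security requirement with respect to prescribed opponents, and characterize the exemption structures that guarantee solvability. This strengthens Reny's point and correspondence security theorems for real payoffs, and determines the interaction graphs on which the single deviation property suffices.

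**Keywords:** Symmetric Quasiequilibrium Problems, Discontinuous Games, Single Deviation Property, Correspondence Security, Supermajorities, Interaction Graphs

## 1 Introduction

In a symmetric quasiequilibrium problem, each player minimizes a cost under a constraint that depends on the choices of all players. Solutions were obtained by Noor and Oettli (1994) for scalar costs, and by Fu (2003) and Farajzadeh (2006) for vector costs, under continuity assumptions on each player separately. Anh and Khanh (2007), working with multivalued data, proposed a joint assumption instead: for each pair of deviations, the set of points where neither player gains is closed. The player who prevents a point from being a solution may then change as the point moves. We ask how far this sharing among players can be carried.

The strongest results for discontinuous quasiconcave games are of two kinds. In the first, one fixed player gains throughout a neighborhood of each non-equilibrium (Nessah and Tian, 2016; Prokopovych, 2016; He and Yannelis, 2016). In the second, the player may vary, but her deviation must be *secure*: it must beat her current outcome even if all opponents move within the neighborhood (Reny, 1999 and 2016; McLennan et al., 2011; Barelli and Meneghel, 2013; Carmona and Podczeck, 2016).

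Dropping both requirements, with constant deviations, gives the *single deviation property*. Prokopovych (2013) proved that it suffices for two players choosing from real intervals. A three-player example in Reny (2016) shows that it does not suffice in general.

We weaken each of the two requirements for any number of players, and locate the point at which existence fails.

- In finite dimension, the fixed player can be replaced by a varying supermajority, or by a player common to any logarithmically many points (Theorem 2.1). Both thresholds are asymptotically optimal (Theorem 2.2).
- In any dimension, security can be dropped along a prescribed set of links between players exactly when a combinatorial condition holds (Theorems 2.3 and 2.4).

Optimality here refers to these families of hypotheses, and none of them is necessary for an individual problem to be solvable. We treat finitely many players with single-valued costs on compact sets. The multivalued data and non-ordered preferences allowed in some of the cited papers are not covered.

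The following assumptions hold throughout. Let $I=\{1,\dots,n\}$. For $i\in I$, let $K_i$ be a nonempty compact convex subset of a Hausdorff topological vector space $X_i$, and put $K=\prod_iK_i$. For $J\subseteq I$, the symbols $K_J$ and $x_J$ refer to the coordinates in $J$. Let $C_i\ne Z_i$ be a closed convex cone with nonempty interior in a topological vector space $Z_i$. Let $S_i:K\to2^{K_i}$ have convex values. Let $f_i:K\to Z_i$ be $C_i$-quasiconvex in $x_i$, which means that all sets $\{a\in K_i: f_i(a,x_{-i})\in z-C_i\}$ are convex. Our problem is

(SVQEP) find $\bar x\in K$ such that, for all $i\in I$, $\bar x_i\in S_i(\bar x)$ and
$$f_i(a,\bar x_{-i})-f_i(\bar x)\notin-\mathrm{int}\,C_i,\qquad\forall a\in S_i(\bar x).$$

A point $x$ is *feasible* if $x_i\in S_i(x)$ for all $i$. For $n=2$ we recover the problem of Fu and Farajzadeh. If $Z_i=\mathbb R$, $C_i=\mathbb R_+$ and $S_i\equiv K_i$, we speak of a *game*, and the solutions are its Nash equilibria.

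Section 2 contains the existence theorems, their converses and two examples. Section 3 specializes them to security conditions and to interaction graphs. We first record the tools to be used.

**Lemma 1.1** (Fan, 1952; Glicksberg, 1952) *A multifunction from a nonempty compact convex subset of a Hausdorff locally convex space into that subset, with closed graph and nonempty convex values, has a fixed point.*

**Lemma 1.2** (Gerth and Weidner, 1990) *For $e_i\in\mathrm{int}\,C_i$, the function $\lambda_i(z)=\min\{t:z\in te_i-C_i\}$ is finite. One has $\lambda_i(z)\le t$ if and only if $z\in te_i-C_i$. If $z-z'\in-\mathrm{int}\,C_i$, then $\lambda_i(z)<\lambda_i(z')$.*

Hence $\varphi_i=\lambda_i\circ f_i$ is quasiconvex in $x_i$. In the next form of the nerve theorem, $(-1)$-connected means nonempty.

**Lemma 1.3** (Björner et al., 1994) *Let $k\ge0$, and let a nonempty finite simplicial complex be a union of subcomplexes. If every intersection of $t$ of them is $(k-t+1)$-connected for $1\le t\le k+2$, then the complex is $k$-connected.*

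**Lemma 1.4** (Hoeffding, 1963) *Let $Y$ be a sum of $N$ independent $\{0,1\}$-valued variables with means at least $q$. For $\rho<q$, one has $P(Y\le\rho N)\le e^{-2(q-\rho)^2N}$.*

## 2 Main results

We first specify on whom a player depends, to whom her deviation may react, and against whom it need not be secure.

**Definition 2.1** A *structure* consists of a partition of $I$ into *groups*, with $B(i)$ denoting the group of $i$, together with sets $D_i,O_i\subseteq I$ such that $B(i)\cup O_i\subseteq D_i$. A problem is *compatible* with the structure if $f_i$ and $S_i$ depend only on $x_{D_i}$.

Player $i$ is an *observer* of a group $B$ if $O_i\cap B\ne\emptyset$. The *dependence graph* has an arc $j\to i$ whenever $j\in D_i\setminus\{i\}$. Each group lies in one strongly connected component of this graph, and is called *active* if it has an observer in that component.

A structure with $D_i=I$ for all $i$ is compatible with every problem. Compatibility is always assumed below.

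**Definition 2.2** A *local deviation* $(U,d)$ consists of a nonempty open set $U=\prod_iU_i\subseteq K$ and upper semicontinuous multifunctions $d_i:U_{B(i)}\to2^{K_i}$ with nonempty closed convex values. Writing $d_i(x)$ for $d_i(x_{B(i)})$, we require $d_i(x)\subseteq S_i(x)$ for $x\in U$. If $X_i$ is not locally convex, we also require the range of $d_i$ to be finite dimensional.

Player $i$ *gains* at $y\in U$ if
$$f_i(a,x_{-i})-f_i(y)\in-\mathrm{int}\,C_i\quad\text{whenever } x\in U,\ x_{O_i}=y_{O_i},\ a\in d_i(x).\tag{1}$$
We denote by $U^*$ the set of feasible points of $U$ that are not solutions.

For $O_i=\emptyset$, (1) is Reny's security requirement. At the other extreme is the *plain structure*, with one group and $D_i=O_i=I$. There (1) says only that every $a\in d_i(y)$ is an improvement at $y$.

Both existence theorems rest on the following proposition.

**Proposition 2.1** *Fix a structure and a family of local deviations whose domains cover $K$. There are a member $(U,d)$ of the family, a finitely supported probability $\mu$ on $K$, and sets $A_i\subseteq\operatorname{supp}\mu$ such that*

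(i) *$\operatorname{supp}\mu$ consists of feasible points of $U$;*

(ii) *under $\mu$, the vectors $y_B$ for the different groups $B$ are independent, and $y_B$ is constant unless $B$ is active;*

(iii) *membership of $y\in\operatorname{supp}\mu$ in $A_i$ depends only on $y_{O_i}$, and player $i$ gains at no point of $A_i$;*

(iv) *$\mu(A_i)>0$, and $\mu(A_i)\ge1/(\dim K_i+1)$ if $\dim K_i<\infty$.*

We rank deviations by what they guarantee, as in Reny (2016) and McLennan et al. (2011), and count with Carathéodory's theorem as in Greenberg (1979). The additional idea is to replace a point by random representatives that inherit its convex hull relations.

**Proof.** By compactness there are members $(U^k,d^k)$, with $k$ in a finite set $\Lambda$, and open sets $V^k=\prod_iV_i^k$ covering $K$, such that $\mathrm{cl}\,V_i^k\subseteq U_i^k$. Put $m_i=\min\{|\Lambda|,\dim K_i+1\}$.

If $X_i$ is locally convex, let $K_i'=K_i$. Otherwise let $K_i'$ be the intersection of $K_i$ with a finite dimensional subspace containing the ranges of all $d_i^k$. We work in $K'=\prod_iK_i'$, where Lemma 1.1 applies. Extend $d_i^k$ by the value $K_i'$ outside $U^k_{B(i)}$. The extension has closed graph.

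*Step 1: representatives.* For $L\subseteq\Lambda$, put
$$E_i(L)=\Big\{x\in K': x_i\in\mathrm{co}\bigcup_{l\in L}d_i^l(x)\Big\}.$$
This set increases with $L$ and is determined by $x_{B(i)}$. It is closed, being the projection of the compact set of all $(x,(\alpha_l),(a_l))$ with convex weights $\alpha_l$, points $a_l\in d_i^l(x)$, and $x_i=\sum_{l\in L}\alpha_la_l$.

For a group $B$, consider the finitely many closed subsets of $K_B'$ given by $E_i(L)$ and by $\{x: x_i\in\mathrm{cl}\,V_i^l\}$, where $i\in B$, $L\subseteq\Lambda$ and $l\in\Lambda$. Say that $w\in K'_B$ *represents* $x_B$ if $w$ belongs to each of these sets that contains $x_B$.

The points represented by $w$ form an open neighborhood of $w$. Hence there is a finite continuous partition of unity $(\beta_w)$ on $K_B'$ such that $w$ represents $x_B$ whenever $\beta_w(x_B)>0$.

If $B$ is active, let $\mu_B(x_B)$ give mass $\beta_w(x_B)$ to $w$. Otherwise let it be the unit mass at $x_B$. Let $\mu_x$ be the product of these measures. For every $y\in\operatorname{supp}\mu_x$,
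$$x\in E_i(L)\Rightarrow y\in E_i(L),\qquad x_j\in\mathrm{cl}\,V_j^l\Rightarrow y_j\in U_j^l.\tag{2}$$

*Step 2: rankings.* Let $T_i^k(y)$ be the set of all $t\in\mathbb R$ such that $\varphi_i(a,z_{-i})<t$ whenever $z\in U^k$, $z_{O_i}=y_{O_i}$ and $a\in d_i^k(z)$. These sets depend only on $y_{O_i}$. They are upward closed in $\mathbb R$, hence totally ordered by inclusion. Define
$$L_i(x,y,k)=\{l\in\Lambda:\ x_j\in\mathrm{cl}\,V_j^l\ \ \forall j\in D_i,\quad T_i^l(y)\supseteq T_i^k(y)\},$$
$$A_{ik}(x)=\{y\in\operatorname{supp}\mu_x:\ x\in E_i(L_i(x,y,k))\},$$
$$\Omega_{ik}=\{x\in K':\ x_j\in V_j^k\ \ \forall j\in D_i,\quad \mu_x(A_{ik}(x))<1/m_i\}.$$
We claim that
$$x\in\bigcap_{k\in L}\Omega_{ik}\ \Longrightarrow\ x\notin E_i(L).\tag{3}$$
Suppose that $x$ lies in both sets. By Carathéodory's theorem we may assume $|L|\le m_i$. The sets $A_{ik}(x)$, $k\in L$, then have total mass less than one, so some $y\in\operatorname{supp}\mu_x$ lies in none of them. Choose $k\in L$ with $T_i^k(y)$ smallest. Then $L\subseteq L_i(x,y,k)$, so $y\in A_{ik}(x)$, a contradiction.

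*Step 3: a point outside all $\Omega_{ik}$.* Order the strongly connected components so that arcs between different components go forward. For $i$ in a component $\Gamma$, membership in $\Omega_{ik}$ depends only on the coordinates in $\Gamma$ and in earlier components. We choose these coordinates successively.

Fix the coordinates preceding $\Gamma$, and let $i\in\Gamma$. A group observed by $i$ either precedes $\Gamma$, in which case its measure is already fixed, or lies in $\Gamma$ and is active. Therefore $\mu_x(A_{ik}(x))$, as a function of $x_\Gamma$, is a finite sum of nonnegative continuous functions multiplied by indicators of sets
$$\{x: x\in E_i(L_i(x,y,k))\},$$
with $y_{O_i}$ fixed in each term. Such a set is closed. Indeed, it is the union, over all $L\subseteq\{l:T_i^l(y)\supseteq T_i^k(y)\}$, of the closed sets
$$E_i(L)\cap\{x: x_j\in\mathrm{cl}\,V_j^l\ \ \forall j\in D_i,\ \forall l\in L\}.$$
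The sum is thus upper semicontinuous, and the section of $\Omega_{ik}$ in $K_\Gamma'$ is open.

Suppose that these sections, for $i\in\Gamma$ and $k\in\Lambda$, cover $K_\Gamma'$. Take a subordinate partition of unity $(\pi_{ik})$. By Lemma 1.1, the multifunction
$$x_\Gamma\mapsto\prod_{i\in\Gamma}\Big[\Big(1-\sum_k\pi_{ik}(x)\Big)x_i+\sum_k\pi_{ik}(x)\,d_i^k(x)\Big]$$
has a fixed point. At that point $L=\{k:\pi_{ik}(x)>0\}$ is nonempty for some $i$, and the fixed point equation gives $x\in E_i(L)$. This contradicts (3). So we can choose $x_\Gamma$ outside all these sections. After the last component we have a point $x$ lying in no $\Omega_{ik}$.

*Step 4: conclusion.* Choose $k$ with $x\in V^k$, and put $(U,d)=(U^k,d^k)$, $\mu=\mu_x$ and $A_i=A_{ik}(x)$. Then $\mu(A_i)\ge1/m_i$. Assertions (ii), (iv) and the first half of (iii) follow from the construction.

Let $y\in\operatorname{supp}\mu$, $w\in A_i$ and $L=L_i(x,w,k)$. By (2), $y\in U\cap E_i(L)$, and for each $l\in L$ there is $y^l\in U^l$ that agrees with $y$ on $D_i$. Hence
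$$d_i^l(y)=d_i^l(y^l)\subseteq S_i(y^l)=S_i(y).$$
Convexity gives $y_i\in S_i(y)$, which proves (i).

Finally, let $y\in A_i$ and take $w=y$. If $i$ gained at $y$, then $\varphi_i(y)\in T_i^k(y)\subseteq T_i^l(y)$ for all $l\in L$. Thus
$$\varphi_i(a,y_{-i})=\varphi_i(a,y^l_{-i})<\varphi_i(y),\qquad\forall l\in L,\ \forall a\in d_i^l(y).$$
Since $y_i$ is a convex combination of such points $a$, this contradicts quasiconvexity. $\square$

Our first existence theorem requires no security and places no restriction on the dependence among the players.

**Theorem 2.1** *Consider the plain structure. Let $\dim K_i\le\delta$ for all $i$, where $1\le\delta<\infty$. Put $q=\delta/(\delta+1)$ and let $g$ be an integer with $g>\ln n/\ln(1+1/\delta)$. Assume that every non-solution lies in the domain of a local deviation $(U,d)$ satisfying at least one of the following:*

(a) *there is a nonempty $J\subseteq I$ such that, at each point of $U^*$, more than $q|J|$ members of $J$ gain;*

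(b) *for any $y^1,\dots,y^g\in U^*$, some player gains at all of $y^1,\dots,y^g$.*

*Then* (SVQEP) *has a solution.*

**Proof.** Suppose not. Then the domains cover $K$, and Proposition 2.1 gives one of these local deviations and a probability $\mu$ on $U^*$ under which each player gains with probability at most $q$.

For any $J$, the expected number of gaining members is at most $q|J|$, so (a) fails. If $y^1,\dots,y^g$ are drawn independently from $\mu$, the probability that some player gains at all of them is at most $nq^g<1$. So (b) fails too, a contradiction. $\square$

The earlier requirement that one player gain throughout $U^*$ is (a) with $|J|=1$. It is also equivalent to (b) with $g=n$. We now show that the new thresholds cannot be lowered.

**Theorem 2.2** *Let $\delta\ge1$ be an integer, $0<\theta<\delta/(\delta+1)$ and $0<\gamma<1/\ln(1+1/\delta)$. For every sufficiently large $n$ there is an $n$-player game without equilibrium, with $\delta$-dimensional strategy sets and costs convex in the player's own strategy, that has the following property. For the plain structure, every point lies in the domain $U$ of a constant local deviation such that both*

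(a′) *for some nonempty $J$, more than $\theta|J|$ members of $J$ gain at each point of $U$; and*

(b′) *any $\lfloor\gamma\ln n\rfloor$ points of $U$ have a common gaining player.*

We need a known connectivity criterion (see Meshulam, 2001, for clique complexes, and Farber, 2023), whose short proof we include. Call a finite simplicial complex $\mathcal L$ *$r$-conic* if, for every set $W$ of at most $r$ vertices, there is a vertex $v$ such that $\tau\cup\{v\}\in\mathcal L$ for all $\tau\in\mathcal L$ with $\tau\subseteq W$, including $\tau=\emptyset$.

**Lemma 2.1** *For $k\ge-1$, every $(2k+2)$-conic complex is $k$-connected.*

**Proof.** The case $k=-1$ is immediate. For $k\ge0$, cover the complex by the closed stars of its vertices, which are contractible. If $2\le t\le k+2$, the intersection of the stars of $v_1,\dots,v_t$ is $(2k+2-t)$-conic, as one sees by applying the hypothesis to $W\cup\{v_1,\dots,v_t\}$. Since $2k+2-t\ge2(k-t+1)+2$, this intersection is $(k-t+1)$-connected by induction. Now apply Lemma 1.3. $\square$

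**Proof of Theorem 2.2.** Put $q=\delta/(\delta+1)$, $m=\lfloor n/2\rfloor$ and $g=\lfloor\gamma\ln n\rfloor$. Choose $\rho\in(\theta,q)$ with $\gamma\ln(1/\rho)<1$. Then $N=\rho^gm$ grows at least as a positive power of $n$. So, for large $n$, we have $g\ge1$ and
$$(2m\delta+1)^g\big(e^{-2(q-\rho)^2N}+q^N\big)<1.\tag{4}$$

*Step 1: a complex of words.* Let $\Delta$ be the simplex of probability vectors on the symbols $0,\dots,\delta$. The vertices of $\Delta^m$ are the words in $Q=\{0,\dots,\delta\}^m$. For $\tau\subseteq Q$, call a position $i$ *deficient* if $\{c_i:c\in\tau\}$ omits some symbol, and let $\nu(\tau)$ be the number of deficient positions. Define
$$\mathcal L=\{\sigma\subseteq Q:\ \nu(\tau)\ge\rho^{|\tau|}m\ \text{ for all }\tau\subseteq\sigma\text{ with }|\tau|\le g\}.$$
Every word is a vertex of $\mathcal L$. For a nonempty face $F$ of $\Delta^m$, let $\mathcal L_F$ be the subcomplex induced on the vertices of $F$. These vertices form a product $\prod_iQ_i$ of sets of symbols.

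We show that $\mathcal L_F$ is $2m\delta$-conic. Let $W$ be a set of at most $2m\delta$ of its vertices, and draw $v$ uniformly from $\prod_iQ_i$. Consider $\tau\in\mathcal L$ with $\tau\subseteq W$ and $|\tau|<g$. A deficient position $i$ of $\tau$ remains deficient for $\tau\cup\{v\}$ with probability one if $Q_i$ omits a symbol, and with probability at least $q$ otherwise. These events are independent, and $\nu(\tau)\ge N$. By Lemma 1.4,
$$P\big(\nu(\tau\cup\{v\})<\rho\,\nu(\tau)\big)\le e^{-2(q-\rho)^2N}.$$
By (4), some $v$ avoids these events for all such $\tau$. This $v$ is the vertex required for $W$.

By Lemma 2.1, $\mathcal L_F$ is $(m\delta-1)$-connected, and hence so is its $m\delta$-skeleton. Extending over the faces in order of increasing dimension, we obtain a continuous map $\psi:\Delta^m\to|\mathcal L|$ that sends each face $F$ into the $m\delta$-skeleton of $\mathcal L_F$. For $\eta\in\Delta^m$, let $c(\eta)$ be a word with largest barycentric coordinate in $\psi(\eta)$.

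*Step 2: the game.* For $1\le i\le m$, player $i$ chooses $\xi_i\in\Delta$ and player $m+i$ chooses $\eta_i\in\Delta$. Their costs are
$$f_i(\xi,\eta)=\xi_i\big(c_i(\eta)\big),\qquad f_{m+i}(\xi,\eta)=\|\eta_i-\xi_i\|^2.$$
Thus player $i$ pays the weight that she puts on the symbol $c_i(\eta)$. If $n$ is odd, add a player with strategy set $\Delta$ and constant cost.

If $\xi_i\ne\eta_i$ for some $i$, then player $m+i$ gains throughout a neighborhood by deviating to $\xi_i$. Both (a′) and (b′) hold, with $J=\{m+i\}$.

Now let $\xi=\eta$, and let $\sigma$ be the smallest simplex containing $\psi(\eta)$. Then $|\sigma|\le m\delta+1$. The words of $\sigma$ are vertices of the smallest face containing $\eta$, so $\xi_i(c_i)>0$ for all $c\in\sigma$ and all $i$. On a small neighborhood $U$, every $(\xi',\eta')$ therefore satisfies $c(\eta')\in\sigma$ and $f_i(\xi',\eta')>0$ for all $i\le m$. Player $i$ gains at such a point by deviating to the vertex $b_i$ whenever $b_i\ne c_i(\eta')$.

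Draw $b$ uniformly from $Q$. For $c\in\sigma$, the probability that $b$ differs from $c$ in at most $\rho m$ positions is at most $e^{-2(q-\rho)^2m}$. For $\tau\subseteq\sigma$ with $1\le|\tau|\le g$, the probability that $b_i\in\{c_i:c\in\tau\}$ for every $i$ is at most $q^{\nu(\tau)}\le q^N$. By (4), some $b$ avoids all these events. It satisfies (a′) with $J=\{1,\dots,m\}$, and it satisfies (b′).

In particular, some player gains at every point, so there is no equilibrium. $\square$

We turn to arbitrary dimension, where one gaining player at each point will suffice. The relevant property of a structure is

(O) *every active group has exactly one observer.*

**Theorem 2.3** *Let the structure satisfy* (O). *Assume that every non-solution lies in the domain of a local deviation $(U,d)$ such that some player gains at each point of $U^*$. Then* (SVQEP) *has a solution.*

**Proof.** Suppose not, and apply Proposition 2.1. Inactive groups are constant under $\mu$, so $A_i$ is determined by the active groups that $i$ observes. By (O), these collections of groups are pairwise disjoint. The events $A_i$ are therefore independent, and
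$$\mu\Big(\bigcap_iA_i\Big)=\prod_i\mu(A_i)>0.$$
A point of this intersection belongs to $U^*$, and no player gains there. This is a contradiction. $\square$

**Theorem 2.4** *Let a structure with $i\notin O_i$ for all $i$ violate* (O). *Then there is a compatible game without equilibrium, with $\dim K_i\le2$, in which every point lies in the domain $U$ of a local deviation such that some player gains at each point of $U$. If all groups are singletons, the deviations can be taken constant and the costs convex in the player's own strategy.*

**Proof.** Some group $B$ has an observer $i$ in its own component and a second observer $i'$. Choose $j\in B\cap O_i$ and $j'\in B\cap O_{i'}$, so that $j\ne i$ and $j'\ne i'$. Take a simple directed path $i=p_0\to\dots\to p_r=j$ in the dependence graph.

All variables range over $[-1,1]$. Player $p_h$ controls $v_h$, and we write $s=v_r$. Player $i'$ controls a variable $t$. If $j'\ne j$, player $j'$ controls a variable $s'$; otherwise $s'$ means $s$. Nobody controls more than two variables. A player who controls none has a single strategy.

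Let $\mathrm{sg}(s)=1$ for $s\ge0$ and $\mathrm{sg}(s)=-1$ for $s<0$. Attach to $v_0$, to $v_h$ for $h\ge1$, and to $t$ the respective terms
$$-\mathrm{sg}(s)\,v_0,\qquad-(v_h-v_{h-1})^2,\qquad\mathrm{sg}(s')\,t.$$
The payoff $-f_p$ of player $p$ is the sum of the terms attached to her variables, with one exception: if $j'\ne j$ and $s'\ne s$, then $j'$ receives $-5$.

This game is compatible with the structure. Each sum is concave in the player's own variables. The sum for $j'$ is at least $-4$, so her payoff remains quasiconcave after the exception. At an equilibrium we would have $s'=s=v_{r-1}=\dots=v_0=-\mathrm{sg}(s)$, which is impossible.

Fix a point $z$. In the deviations below, $j'$ sets $s'$ equal to the current value of $s$ if $j'\ne j$. This is allowed because $j$ and $j'$ belong to one group, and it makes $j'$ gain wherever $s'\ne s$. Every other variable that is not mentioned is set to its value at $z$.

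It remains to consider points $y\in U$ with $s'=s$. Since $j\in O_i$ and $j'\in O_{i'}$, the sign in a player's payoff is the same at the two points compared in (1). All other factors are continuous. So the change in her payoff equals the change computed at $z$, with the sign frozen at its value at $y$, up to an error that tends uniformly to zero as $U$ shrinks. There are three cases.

1. At $z$, $v_h\ne v_{h-1}$ for some $h\ge1$. Set $v_h$ to the value of $v_{h-1}$ at $z$. Then $p_h$ gains.
2. At $z$, $v_0=\dots=v_r\ne0$. Set $v_0=0$. The sign is constant near $z$, and $i$ gains.
3. At $z$, $v_0=\dots=v_r=0$. Choose $\varepsilon\in\{-1,1\}$ different from the value of $t$ at $z$, and set $v_0=t=\varepsilon$. If the sign at $y$ is $\varepsilon$, then $i'$ gains. If it is $-\varepsilon$, then $i$ gains.

When the groups are singletons we have $j'=j$, which gives the last assertion. $\square$

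The first example below separates our hypotheses from both kinds of earlier conditions. The second shows that the structure in Theorem 2.3 must be the same at all points.

**Example 2.1** Let $n=3$ and $K_i=[0,1]$. Put $\chi_i(x)=1$ if $x_i>\max_{j\ne i}x_j$ or $x_i=1$, and $\chi_i(x)=0$ otherwise. With indices modulo 3, let
$$f_i(x)=-\chi_i(x)-2\cdot\mathbf 1_{\mathbb Q}(x_{i+1}).$$
Each $f_i$ is monotone in $x_i$. Use the deviation $(1,1,1)$. Near a point off the diagonal, a player with smallest coordinate at that point gains throughout. Near $(b,b,b)$ with $b<1$, at least two players gain at each point. Hence Theorem 2.1 applies, through (a) or through (b) with $g=2$. Theorem 2.3 also applies, with singleton groups, $D_i=I$ and $O_i=\{i+1\}$.

However, each player is at a best reply at non-equilibria arbitrarily close to $(b,b,b)$. So no single player gains throughout a neighborhood, whatever deviation is used. Correspondence security fails as well: $f_i(y)\le-2$ at rational points $y$, while $f_i(a,x_{-i})\ge-1$ whenever $x_{i+1}$ is irrational.

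**Example 2.2** Let players 1, 2, 3 choose $s,v,t\in[-1,1]$, with payoffs
$$-(s-v)^2,\qquad-\mathrm{sg}(s)(v+3),\qquad\mathrm{sg}(s)(t-3).$$
There is no equilibrium, since it would satisfy $s=v=-\mathrm{sg}(s)$. Away from $s=v=0$, player 1 or player 2 has a constant deviation that is secure throughout a neighborhood.

At $(0,0,t)$ with $t<1$, use the deviation $v=t=1$, with $O_2=\{1\}$ and $O_1=O_3=\emptyset$. Player 3 gains where $s\ge0$, and player 2 gains where $s<0$. At $(0,0,1)$, use $v=t=-1$, with $O_3=\{1\}$ and $O_1=O_2=\emptyset$. Now player 2 gains where $s\ge0$, and player 3 gains where $s<0$.

Each of these two structures satisfies (O). Taking $J=\{2,3\}$ also shows that, for $\delta=1$, "more than" cannot be replaced by "at least" in Theorem 2.1(a).

## 3 Applications

We now state Theorems 2.3 and 2.4 for the structures closest to the existing literature.

### 3.1 Nash equilibria under partial security

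**Corollary 3.1** *A game has a Nash equilibrium under either of the following conditions.*

(a) *The spaces $X_i$ are locally convex. Every non-equilibrium has a neighborhood $U$ and upper semicontinuous $d_i:U\to2^{K_i}$ with nonempty closed convex values such that, at each non-equilibrium $y\in U$, either*
$$f_1(a,y_{-1})<f_1(y),\qquad\forall a\in d_1(y),$$
*or, for some $i\ge2$,*
$$f_i(a,x_{-i})<f_i(y),\qquad\forall x\in U,\ \forall a\in d_i(x).$$

(b) *There are pairwise disjoint sets $O_1,\dots,O_n\subseteq I$ with the following property. Every non-equilibrium has a neighborhood $U$ and a point $a\in K$ such that, at each non-equilibrium $y\in U$, some $i$ satisfies*
$$f_i(a_i,x_{-i})<f_i(y),\qquad\forall x\in U\text{ with }x_{O_i}=y_{O_i}.$$

**Proof.** Shrink $U$ to an open product and apply Theorem 2.3 with $D_i=I$. For (a), take one group, $O_1=I$ and $O_i=\emptyset$ for $i\ge2$. For (b), take singleton groups. $\square$

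The correspondence security of Reny (2016) implies (a), so one player can be released from security altogether. His point security is (b) with all $O_i$ empty. By Theorem 2.4, if $i\notin O_i$ for all $i$ and any two of the sets $O_i$ meet, the property in (b) no longer guarantees an equilibrium.

### 3.2 The single deviation property on an interaction graph

Let $G$ be a directed graph on $I$ without loops. A problem is *on $G$* if $f_i$ and $S_i$ depend only on $x_i$ and on those $x_j$ with $j\to i$. It has the *single deviation property* if every feasible non-solution $z$ has a point $a\in\prod_iS_i(z)$ and a neighborhood in which every feasible $y$ satisfies
$$f_i(a_i,y_{-i})-f_i(y)\in-\mathrm{int}\,C_i\quad\text{for some }i.$$

**Corollary 3.2** *The following are equivalent.*

(a) *Every vertex lying on a directed cycle of $G$ has exactly one outgoing arc.*

(b) *Every problem* (SVQEP) *on $G$ with the single deviation property, nonempty values $S_i(x)$, open sets $S_i^{-1}(a_i)$ and a closed feasible set has a solution.*

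(c) *Every game on $G$ with the single deviation property, $\dim K_i\le2$ and costs convex in the player's own strategy has a Nash equilibrium.*

**Proof.** Take singleton groups, $O_i=\{j:j\to i\}$ and $D_i=O_i\cup\{i\}$. Then (O) is exactly (a), and for constant deviations (1) means an improvement at $y$.

Assume (a), and consider a problem as in (b). At a feasible non-solution, openness of the sets $S_i^{-1}(a_i)$ turns the given point $a$ into a local deviation. At an infeasible point $z$, choose any $a\in\prod_iS_i(z)$ and an open product neighborhood inside $\bigcap_iS_i^{-1}(a_i)$ that contains no feasible point. Theorem 2.3 gives (b).

Clearly (b) implies (c), and (c) implies (a) by Theorem 2.4. $\square$

Condition (a) holds for acyclic graphs and for directed cycles of any length. In particular, for the two-player problem considered here, the joint closedness assumption of Anh and Khanh (2007) can be replaced by the single deviation property.

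## References

Anh, L.Q. and Khanh, P.Q. (2007) Existence Conditions in Symmetric Multivalued Vector Quasiequilibrium Problems. *Control and Cybernetics*, **36**, 519 - 530.

Barelli, P. and Meneghel, I. (2013) A Note on the Equilibrium Existence Problem in Discontinuous Games. *Econometrica*, **81**, 813 - 824.

Björner, A., Lovász, L., Vrećica, S.T. and Živaljević, R.T. (1994) Chessboard Complexes and Matching Complexes. *Journal of the London Mathematical Society*, **49**, 25 - 39.

Carmona, G. and Podczeck, K. (2016) Existence of Nash Equilibrium in Ordinal Games with Discontinuous Preferences. *Economic Theory*, **61**, 457 - 478.

Fan, K. (1952) Fixed-Point and Minimax Theorems in Locally Convex Topological Linear Spaces. *Proceedings of the National Academy of Sciences USA*, **38**, 121 - 126.

Farajzadeh, A.P. (2006) On the Symmetric Vector Quasi-Equilibrium Problems. *Journal of Mathematical Analysis and Applications*, **322**, 1099 - 1110.

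Farber, M. (2023) Large Simplicial Complexes: Universality, Randomness, and Ampleness. *Journal of Applied and Computational Topology*.

Fu, J.Y. (2003) Symmetric Vector Quasi-Equilibrium Problems. *Journal of Mathematical Analysis and Applications*, **285**, 708 - 713.

Gerth, C. and Weidner, P. (1990) Nonconvex Separation Theorems and Some Applications in Vector Optimization. *Journal of Optimization Theory and Applications*, **67**, 297 - 320.

Glicksberg, I.L. (1952) A Further Generalization of the Kakutani Fixed Point Theorem, with Application to Nash Equilibrium Points. *Proceedings of the American Mathematical Society*, **3**, 170 - 174.

Greenberg, J. (1979) Consistent Majority Rules over Compact Sets of Alternatives. *Econometrica*, **47**, 627 - 636.

He, W. and Yannelis, N.C. (2016) Existence of Walrasian Equilibria with Discontinuous, Non-Ordered, Interdependent and Price-Dependent Preferences. *Economic Theory*, **61**, 497 - 513.

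Hoeffding, W. (1963) Probability Inequalities for Sums of Bounded Random Variables. *Journal of the American Statistical Association*, **58**, 13 - 30.

McLennan, A., Monteiro, P.K. and Tourky, R. (2011) Games with Discontinuous Payoffs: A Strengthening of Reny's Existence Theorem. *Econometrica*, **79**, 1643 - 1664.

Meshulam, R. (2001) The Clique Complex and Hypergraph Matching. *Combinatorica*, **21**, 89 - 94.

Nessah, R. and Tian, G. (2016) On the Existence of Nash Equilibrium in Discontinuous Games. *Economic Theory*, **61**, 515 - 540.

Noor, M.A. and Oettli, W. (1994) On General Nonlinear Complementarity Problems and Quasiequilibria. *Le Matematiche*, **49**, 313 - 331.

Prokopovych, P. (2013) The Single Deviation Property in Games with Discontinuous Payoffs. *Economic Theory*, **53**, 383 - 402.

Prokopovych, P. (2016) Majorized Correspondences and Equilibrium Existence in Discontinuous Games. *Economic Theory*, **61**, 541 - 552.

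Reny, P.J. (1999) On the Existence of Pure and Mixed Strategy Nash Equilibria in Discontinuous Games. *Econometrica*, **67**, 1029 - 1056.

Reny, P.J. (2016) Nash Equilibrium in Discontinuous Games. *Economic Theory*, **61**, 553 - 569.
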